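# The Fisher Approximation Fails in One Direction: Sharp Model-Free Tail Bounds for the Residual-Hessian Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

At a nonlinear least-squares fit, the loss Hessian $K$ differs from the Fisher matrix $F$ by a residual term. Wang and Hao showed that this term can change the sensitivity of a parameter by any factor, in either direction. Yet the large corrections in their three applications all added information. We ask how often a large correction can remove information, and we determine the worst case over all models.

For any correctly specified $C^2$ model with $n$ Gaussian observations, $K\succeq tF$ holds at every global fit except with probability $15(n+1)^2t^2$. No assumption is made on rank, curvature, noise level or the number of parameters. More generally, let $D$ bound a moment form of the effective degrees of freedom. The largest possible probability that $K<tF$ on an $m$-dimensional subspace is
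$$\min\{1,Dt/m\}^m\,\min\{1,(D+\sqrt n)t\},$$
up to a factor $e^{O(m)}$. The lower bound is attained by smooth injective models with exactly $m$ parameters and everywhere nonsingular Fisher matrix. No such bound exists for corrections of the opposite sign.

## 1. Introduction

Local identifiability analysis usually describes a fitted model by its Fisher, or Gauss–Newton, matrix $F=J^\top J$. The actual curvature of the loss is the observed information $K$, which also contains the residual contracted with the second derivatives of the model. For a fixed regular model and small noise the two are close, and their difference is governed by intrinsic curvature [2, 5]. Mechanistic models fitted to sparse data need not be in this regime.

Wang and Hao [17] studied the effect of this difference on individual parameters. They compared the Lipschitz coefficients $L_p^K$ and $L_p^F$, which measure the response of the $p$-th coordinate to a data perturbation under the two descriptions. Their Proposition 1 shows that once the relative size of the correction reaches one, it gives no upper bound on $L_p^K/L_p^F$. Their applications, however, all point the other way:

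- In a JAK–STAT model, one Lipschitz coefficient fell by about three orders of magnitude.
- In an HIV model, credible intervals narrowed by factors of 25–31.
- In an amyloid model, the number of informed directions rose from 65 to 90.

Is this a feature of those models, or of least squares itself?

The closest earlier result is due to Hansen and Sokol [8]. They proved that the expected divergence of the projection onto any closed set is at most its effective degrees of freedom, $\mathrm{df}$. At regular fits they identified this divergence with $\operatorname{tr}(K^{-1}F)$. Markov's inequality then gives
$$\mathbb P\{F^{-1}K\text{ has at least }m\text{ eigenvalues below }t\}\le \mathrm{df}\cdot t/m. \tag{1}$$

Other work uses information about the particular model. Breiding and Vannieuwenhoven [3] expressed the condition number of a projection through principal curvatures. Bürgisser, Cucker and Lotz [4] bounded tails of conic condition numbers in terms of algebraic degree. For ridge-regularized problems, Rhee and Byun [14] compared $K$ with $F$ under rank, derivative and small-cost conditions, and Kharel et al. [11] bounded generalization error through a regularized form of $K^{-1}F$.

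In this paper we replace (1) by a bound that is sharp in every variable, up to a constant factor per direction. The factor $t/m$ is raised to the power $m$, and a further factor of $t$ appears when $t$ is small. The upper bounds also cover singular fits. The matching constructions show that the number of observations cannot be removed from the quadratic tail, even for one parameter and bounded degrees of freedom.

## 2. Methods

### 2.1 Overview of the analysis

Move the data part of the way towards their fitted value. The fit stays the same, while $K$ moves linearly towards $F$. If $K$ was small in $m$ directions, this motion expands volume in $m$ directions of data space. Different amounts of motion also give disjoint copies of the exceptional data. The expansion accounts for a factor $t^m$, and the number of copies accounts for one more factor $t$ (Theorem 1). Adding a translation along the fitted value brings in the degrees of freedom (Theorem 2). For sharpness, we join many pieces of spheres so that the data tend to lie near the axis of the nearest piece (Theorem 3).

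Volume comparison along normal rays is classical [9, 10], as is change of variables under monotone maps [12]. Our polytope construction borrows the use of exponentially many random directions from Nazarov [13], and first-moment face counting from the theory of random polytopes [1].

### 2.2 Loss of information in the full parameter vector

#### 2.2.1 Definitions

Let $\Theta\subseteq\mathbb R^k$ be open and nonempty, and let $h:\Theta\to\mathbb R^n$ be $C^2$. The data are
$$y=\mu+\sigma g,\qquad g\sim\mathcal N(0,\mathrm{Id}_n),\quad\sigma>0.$$
The model is *correctly specified* if $\mu\in h(\Theta)$. A *fit* is a global minimizer $\eta^*\in\Theta$ of $\frac12|h(\eta)-y|^2$. At a fit put
$$J=Dh(\eta^*),\qquad F=J^\top J,\qquad K=F+\sum_{i=1}^n\bigl(h_i(\eta^*)-y_i\bigr)\nabla^2h_i(\eta^*)\succeq0 .$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

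**Definition 1 (Number of degraded directions).** For $0<t<1$, let $N_t$ be the number of negative eigenvalues of $K-tF$, maximized over all fits. Put $N_t=0$ if there is no fit.

Thus $N_t=0$ means that $K\succeq tF$ at every fit. When $F\succ0$, the count is the number of eigenvalues of $F^{-1}K$ below $t$. It is invariant under reparametrization, so logarithmic coordinates are included.

Let $M$ be the closure of $h(\Theta)$. Almost every $y$ has a unique nearest point $x(y)\in M$.

**Definition 2 (Optimism).** Put $W=\langle g,x(y)-\mu\rangle/\sigma$ and $\|W\|_r=(\mathbb E|W|^r)^{1/r}$.

The mean of $W$ is the quantity $\mathrm{df}$ in (1). Under correct specification $0\le W\le2|g|^2$, so $\|W\|_{m+1}\le 6n$ for all $m\le n$.

#### 2.2.2 Tail bounds

**Theorem 1 (Model-free bound).** *Let $\beta=\operatorname{dist}(\mu,M)/\sigma$. For every integer $m\ge1$ and every $0<t<1$,*
$$\mathbb P(N_t\ge m)\le(m+1)\left[\frac{e\,(2n+2\beta\sqrt n+m+1)\,t}{m+1}\right]^{m+1}. \tag{2}$$
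*In particular, under correct specification,*
$$\mathbb P(N_t\ge1)\le15(n+1)^2t^2. \tag{3}$$
*When $\beta=0$, both bounds hold for every noise density that is a nonincreasing function of $|g|$.*

The next theorem improves this for models with few effective degrees of freedom. Write
$$\Phi_m(t;D,n)=\min\Bigl\{1,\frac{Dt}{m}\Bigr\}^m\min\bigl\{1,(D+\sqrt n)\,t\bigr\}.$$

**Theorem 2 (Bound by degrees of freedom).** *Let the model be correctly specified, let $m\ge1$, and let $D\ge\max\{m,\|W\|_{m+1}\}$. For $0<t<1$,*
$$\mathbb P(N_t\ge m)\le C^m\,\Phi_m(t;D,n).$$

**Theorem 3 (Sharpness).** *Let $1\le m<n$, $m\le D\le n$ and $0<t<1$. There is a correctly specified model $h:\mathbb R^m\to\mathbb R^n$, with $\sigma=1$, such that:*

1. *$h$ is smooth and injective, and $F\succ0$ everywhere;*
2. *$\|W\|_{m+1}\le CD$;*
3. *with probability at least $c^m\Phi_m(t;D,n)$, the fit is unique and $K=\lambda F$ for some $\lambda\in(0,t)$.*

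Multiplying $D$ by a constant changes $\Phi_m$ by at most $C^m$. Theorems 2 and 3 therefore match. Taking $D=n$ gives, uniformly in $1\le m<n$ and $0<t<1$,
$$\Bigl(\sup\,\mathbb P(N_t\ge m)\Bigr)^{1/(m+1)}\asymp\min\{1,nt/m\},$$
where the supremum is over all correctly specified models with $n$ observations.

### 2.3 Coordinate identifiability and uncertainty quantification

The coordinate metrics of [17] can be written as
$$\kappa_p^K=\min_{v_p=1}v^\top Kv,\qquad \kappa_p^F=\min_{v_p=1}|Jv|^2,\qquad L_p^K=\frac{|Jv^*|}{\kappa_p^K},\qquad L_p^F=(\kappa_p^F)^{-1/2},$$
where $v^*$ attains the first minimum. If $\ker K\subseteq\ker J$, the vector $Jv^*$ does not depend on this choice. The width of the Laplace credible interval for $\eta_p$ is proportional to $\kappa_p^{-1/2}$.

**Corollary 1 (Simultaneous coordinate bounds).** *Let the model be correctly specified and let $T>1$.*

1. *Almost surely, every fit satisfies $\ker K\subseteq\ker J$, and $\kappa_p^F>0$ implies $\kappa_p^K>0$.*
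2. *Except with probability $15(n+1)^2/T^2$, every fit and every coordinate with $\kappa_p^F>0$ satisfy*
$$L_p^K\le T\,L_p^F,\qquad \kappa_p^K\ge\kappa_p^F/T.$$
*The exceptional probability is also at most $C\Phi_1(1/T;D,n)$ for $D\ge\max\{1,\|W\|_2\}$.*
3. *For $n\ge2$, the orders $\min\{1,n^2/T^2\}$ and $\Phi_1(1/T;D,n)$, $1\le D\le n$, are attained for both inequalities by the one-parameter models of Theorem 3.*

The kernel inclusion in part 1 is the necessary condition for Lipschitz stability in [17, Theorem 2]. By part 2, the correction widens one of these credible intervals by a factor exceeding $w>1$ with probability at most $15(n+1)^2/w^4$.

**Proposition 1 (No bound on gains of information).** *Let $n=2$ and $k=1$.*

1. *For every $T>1$ and $\varepsilon>0$ there is a correctly specified smooth injective model with $F>0$ everywhere, $\|W\|_2\le1$ and $\mathbb P(K\ge TF)\ge1-\varepsilon$.*
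2. *There is a correctly specified polynomial model with $\mathbb P(F=0<K)=\frac12$.*

## 3. Results

### 3.1 Three regimes for underestimated sensitivity

Consider correctly specified models with $\|W\|_2=O(D)$, where $1\le D\le n$. Corollary 1 gives the worst-case probability that the Fisher approximation understates some Lipschitz coefficient by more than a factor $T$.

| Range of $T$ | Order of the worst-case probability |
|---|---|
| $T\le D$ | $1$ |
| $D\le T\le D+\sqrt n$ | $D/T$ |
| $T\ge D+\sqrt n$ | $D(D+\sqrt n)/T^2$ |

The linear decay in (1) is thus optimal up to $T\asymp D+\sqrt n$, and no further. With $D=n$, the first row shows that a single regular parameter can have its sensitivity understated by a factor of order $n$, with probability bounded away from zero.

### 3.2 The size of the reported corrections

For HIV patient 3, the tables of [17] give a largest eigenvalue of $F^{-1}K$ of about $957$. The reported total and mean losses correspond to $n=9$. Under correct specification, (3) bounds the probability of an eigenvalue below $1/957$ by $0.0017$, whatever the underlying equations.

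The amyloid example has 68 regions and five ages, and it gained 25 informed directions. For any correctly specified model with $n=340$, (2) bounds the probability of a thousandfold loss in 25 directions by $10^{-27}$. Inequality (1), with $\mathrm{df}\le2n$, gives about $0.03$.

These figures only illustrate the bounds at the published design sizes. We have not checked that those fits are global and interior, or that those models are correctly specified.

## 4. Discussions

Large gains and large losses of information have different geometric causes. A gain occurs when the data lie beyond a fold or a sharply curved edge of the model, and such regions can carry most of the probability. A loss requires the data to lie near a focal point. A global fit cannot persist beyond that point, and the normal rays converge as they approach it. Both facts limit the probability of a loss in every model. Very large corrections should therefore mostly add information, as they did in [17].

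The results have three limitations. They concern global minimizers over a fixed parameter region, and do not cover an arbitrary local minimum returned by an optimizer. They compare two local approximations, and do not assert frequentist coverage for either. Finally, the optimal constants remain undetermined. The extremal models depend on $t$ and are far more intricate than typical mechanistic models, so better bounds may hold within a structured class.

## 5. Appendices

### Supplementary Proofs

For the upper bounds, translate and rescale so that $\mu=0$ and $\sigma=1$. Write $\gamma$ for the standard Gaussian measure and for its density. The function
$$\varphi(y)=\sup_{x\in M}\bigl(\langle x,y\rangle-\tfrac12|x|^2\bigr)$$
is finite and convex. Every point of $M$ nearest to $y$ is a subgradient of $\varphi$ at $y$. Hence, if $x$ is nearest to $y$ and $x'$ is nearest to $y'$,
$$\langle x-x',y-y'\rangle\ge0. \tag{4}$$

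We use Alexandrov's theorem in the form of [15, Theorem 14.25]. There is a Borel set $\Omega$ of full measure on which $\varphi$ has a second-order Taylor expansion, with Hessian $B(y)\succeq0$. At each point of $\Omega$, every selection of subgradients is differentiable with derivative $B(y)$. In particular, the nearest point $x(y)=\nabla\varphi(y)$ is unique on $\Omega$.

Put $E=\{N_t\ge m\}\cap\Omega$. This set is Borel, because $\{N_t\ge m\}$ is the projection of a locally closed subset of $\mathbb R^n\times\Theta$. For a fixed $u\ge0$ and $0\le s<1$, define
$$\Psi_s(y)=(1-s)y+(s+u)\,x(y).$$
The lemmas used below are proved at the end.

#### Theorem 1

**Proof.** Take $u=0$ and put
$$\omega=\frac{\beta}{\sqrt n},\qquad s_0=\frac{m+1}{2n(1+\omega)+m+1},\qquad\Lambda=1+s_0+s_0\omega.$$
Since $|y-x(y)|\le|y|+\beta$, for $s\le s_0$ we have $|\Psi_s(y)|\le(1+s_0)|y|+s_0\omega\sqrt n$. Convexity of the square gives
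$$|\Psi_s(y)|^2/\Lambda^2\le|y|^2+s_0\omega n .$$
The probability density $f(z)=\Lambda^{-n}\gamma(z/\Lambda)$ therefore satisfies
$$f(\Psi_s(y))\ge\Lambda^{-n}e^{-s_0\omega n/2}\gamma(y).$$
When $\beta=0$, this inequality holds with any radially nonincreasing density in place of $\gamma$.

Apply Lemma 2 with $s=jt$, $0\le j\le\lfloor s_0/t\rfloor$, and sum over the disjoint images:
$$1\ge\gamma(E)\,(1-s_0)^n\Lambda^{-n}e^{-s_0\omega n/2}\sum_{j=0}^{\lfloor s_0/t\rfloor}(1+j)^m .$$
The sum is at least $(s_0/t)^{m+1}/(m+1)$. Moreover,
$$(1-s_0)^{-n}\Lambda^ne^{s_0\omega n/2}\le\exp\frac{2n(1+\omega)s_0}{1-s_0}=e^{m+1}.$$
This proves (2). Inequality (3) follows from $2e^2<15$. ∎

#### Theorem 2

**Proof.** Now $0\in M$, so $W=\langle x(y),y\rangle\ge\frac12|x(y)|^2$. Put
$$X=m+W,\qquad Y=\sqrt n+X+(n-|y|^2)_+ .$$
For $a,b\in\{m,2m,4m,\dots\}$, let
$$E_{a,b}=E\cap\{a\le X<2a,\ b\le Y<2b\}.$$
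This set is empty unless $b\ge a$ and $n<4b^2$, so assume both.

Take $u=m/(4a)$ and $0\le s\le1/(4b)$. Then $s+u\le m/(2a)\le\frac12$. On $E_{a,b}$,
$$|\Psi_s(y)|^2\le(1-s)^2|y|^2+\bigl(2(s+u)+2(s+u)^2\bigr)W\le(1-s)^2|y|^2+3m. \tag{5}$$
Using $|y|^2\ge n-2b$ and $\log(1-s)\ge-s-s^2$, we obtain
$$(1-s)^n\frac{\gamma(\Psi_s(y))}{\gamma(y)}\ge\exp\Bigl(-\tfrac32ns^2-2bs-\tfrac32m\Bigr)\ge e^{-3m}. \tag{6}$$

Next we locate the image. Let $x=x(y)$ and suppose $z=\Psi_s(y)\in\Omega$. The point $x$ is nearest to $(1-s)y+sx=z-ux$. By (4), $\langle x(z)-x,x\rangle\ge0$, and hence $|x(z)|\ge|x|$. Therefore
$$W(z)=\varphi(z)+\tfrac12|x(z)|^2\ge\langle x,z\rangle\ge(1-s)W(y).$$
It follows that $X(z)\ge\frac34X(y)$. By (5), also
$$Y(y)\le\sqrt n+4X(y)+(n-|z|^2)_+\le6Y(z).$$
Up to a null set, each image thus lies in $\{X\ge a/2,\ Y\ge b/6\}$.

The interval $[0,1/(4b)]$ contains at least $1/(4bt)$ multiples of $t$. Lemma 2 and (6) give
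$$\gamma(E_{a,b})\le e^{3m}\Bigl(\frac{4at}{m}\Bigr)^m\,4bt\;\gamma\{X\ge a/2,\ Y\ge b/6\}.$$
Sum the geometric series in $a$ and $b$, and apply Hölder's inequality:
$$\gamma(E)\le C^m(t/m)^m\,t\,\mathbb E[X^mY]\le C^m(t/m)^m\,t\,\|X\|_{m+1}^m\|Y\|_{m+1}.$$
Here $\|X\|_{m+1}\le2D$. The standard lower-tail bound $\mathbb P(n-|y|^2\ge2\sqrt{nr})\le e^{-r}$ gives $\|Y\|_{m+1}\le2D+C\sqrt{nm}$. Absorbing $\sqrt m$ into $C^m$,
$$\gamma(E)\le C^m(Dt/m)^m(D+\sqrt n)\,t.$$

Repeat the argument with the single value $s=0$ and no restriction on $Y$. Inequalities (5) and (6) still hold, and summing over $a$ gives $\gamma(E)\le C^m(Dt/m)^m$. These two bounds prove the theorem when $Dt<m$. Otherwise $\Phi_m=1$. ∎

#### Theorem 3

**Proof.** Put $\tau=\min\{1,Dt/m\}$. We construct models satisfying parts 1 and 2 for which the event in part 3 has probability at least

- (A) $c^m\tau^{m+1}$, in all cases;
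- (B) $c^m\tau^m\min\{1,\sqrt n\,t\}$, when $D\le\sqrt n$ and $n\ge225$.

This suffices. Indeed $\min\{1,(D+\sqrt n)t\}\le m\tau+\min\{1,\sqrt n\,t\}$. Outside the range of (B) we have $\sqrt n\le15D$, so the last term is at most $15m\tau$.

Fix a sufficiently small absolute constant $c_1\le10^{-3}$.

**Step 1: (A) when $D<3m/c_1$.** Take an $m$-sphere in $\mathbb R^{m+1}\subseteq\mathbb R^n$ that passes through $\mu=0$, with radius $\rho=\sqrt{m+1}$ and center $o$. Parametrize it stereographically, omitting a point other than $0$. Let $P$ be the projection onto $\mathbb R^{m+1}$.

The fit is almost surely unique, and Lemma 3 gives $K=\lambda F$ with $\lambda=|Py-o|/\rho$. The ball $\{|Py-o|<t\rho\}$ in $\mathbb R^{m+1}$ contains an open cube of side $2t$. The density of $Py$ there is at least $(2\pi)^{-(m+1)/2}e^{-2\rho^2}$. Thus
$$\mathbb P(0<\lambda<t)\ge(ct)^{m+1}\ge c^m\tau^{m+1}.$$
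Finally $W\le2\rho|Pg|$, so $\|W\|_{m+1}\le Cm$.

**Step 2: (A) when $D\ge3m/c_1$.** Put
$$q=m+2,\qquad z=\sqrt{c_1D/q}\ge1,\qquad Q=\lceil qz\,e^{z^2/2}\rceil,$$
$$\alpha=\frac{qz}{4\sqrt n},\qquad R^2=1.02\,\frac{\alpha^2n}{q}=\frac{1.02\,qz^2}{16}.$$
Then $q\le c_1n$, so $n\ge2m+1$. By monotonicity in $t$, it is enough to obtain probability $c^m(tz^2)^{m+1}$ for $t\le1/(4z^2)$.

*The set.* Draw independent standard Gaussian vectors $v_1,\dots,v_Q\in\mathbb R^n$. For an index set $I$ of size $q$, let $V_I$ have columns $v_i$, $i\in I$. Call $I$ *regular* if
$$0.99\,n\,\mathrm{Id}\preceq V_I^\top V_I\preceq1.01\,n\,\mathrm{Id}.$$
For regular $I$, consider the $(m+1)$-dimensional affine space
$$A_I=\{\alpha V_Iw:\mathbf 1^\top w=1\}.$$
We call $w$ the weights of the point $\alpha V_Iw$. Let $o_I$ be the point of $A_I$ nearest to $0$, and let $P_I$ project onto the direction space of $A_I$.

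The centroid $\alpha V_I\mathbf 1/q$ has squared norm at most $1.01\alpha^2n/q$. Hence $S_I=A_I\cap\{|x|=R\}$ is an $m$-sphere with center $o_I$ and radius $\rho_I\ge z\sqrt q/40$. On $S_I$ the weights satisfy
$$|w|^2\le\frac{1.02}{0.99\,q},\qquad |w-\mathbf 1/q|<\frac1{5\sqrt q}. \tag{7}$$

Let $\mathcal X$ consist of $0$ and all segments $[0,x]$, where $I$ is regular and $x\in S_I$ has nonnegative weights. Call $I$ *exposed* if some linear functional attains its maximum over $v_1,\dots,v_Q$ exactly on $I$. Let $\mathcal O$ consist of the points of $S_I$ with positive weights, for all regular exposed $I$. These pieces are disjoint, because they lie in relative interiors of different faces of $\operatorname{conv}(\alpha v_1,\dots,\alpha v_Q)$. The contraction $\Gamma(s,x)=sx$ meets the requirements of Lemma 4.

*A sufficient event.* Fix $y$ with $\sqrt n/2\le|y|\le2\sqrt n$. For regular $I$ with $P_Iy\ne0$, put
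$$\lambda=|P_Iy|/\rho_I,\qquad x=o_I+P_Iy/\lambda,\qquad b=y-\lambda x .$$
Then $P_Ib=0$, and $x$ maximizes $\langle\cdot,y\rangle$ on $A_I\cap\{|x|\le R\}$. Let $G_I$ be the event that $I$ is regular and

- (a) $0<\lambda<t$ and $\langle x,y\rangle\ge\alpha|y|z$;
- (b) the weights of $x$ are positive;
- (c) $\langle\alpha v_i,b\rangle<\langle x,b\rangle$ for all $i\notin I$.

On $G_I$ the set $I$ is exposed. Every $x'\in\mathcal X$ of norm $R$ satisfies
$$\langle x'-x,y\rangle=\langle x'-x,b\rangle+\lambda\langle x'-x,x\rangle\le-\tfrac\lambda2|x'-x|^2 .$$
By (a), $\langle x,y\rangle\ge qz^2/8>R^2$, so $s\mapsto s\langle x,y\rangle-s^2R^2/2$ is strictly increasing on $[0,1]$. Hence $x\in\mathcal O$ is the unique point of $\mathcal X$ nearest to $y$, and its multiplier in Lemma 3 is $\lambda$. In particular, the events $G_I$ are disjoint.

*Probability of (a).* Write $V_I=\hat yZ^\top+V'$, where $\hat y=y/|y|$. Then $Z\sim\mathcal N(0,\mathrm{Id}_q)$, and $V'$ is an independent Gaussian matrix with columns in $y^\perp$. Let $\bar Z$ be the mean of the entries of $Z$. Let $\mathcal E$ be the intersection of the three independent events
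$$z\le\bar Z\le2z,\qquad|Z-\bar Z\mathbf 1|\le\frac{tz\sqrt q}{100},\qquad\|V'^\top V'-n\,\mathrm{Id}\|\le\frac n{200}.$$

The first has probability at least $ce^{-qz^2/2}/(z\sqrt q)$. The second has probability at least $(ctz)^{q-1}$, by inscribing a cube in $\mathbf 1^\perp$. For the third, the singular values of $V'$ lie within $\sqrt q+r$ of $\sqrt{n-1}$ with probability at least $1-2e^{-r^2/2}$ [6, Theorem II.13]. With $r=2$ and $c_1$ small, the third event thus has probability at least $\frac12$. Consequently
$$\mathbb P(\mathcal E)\ge c^qz^{-1}e^{-qz^2/2}(tz)^{q-1}. \tag{8}$$

On $\mathcal E$ we have $|Z|^2\le5qz^2\le n/200$, so $I$ is regular. Also
$$|P_Iy|=\max_{0\ne w\perp\mathbf 1}\frac{\langle V_Iw,y\rangle}{|V_Iw|}\le\frac{|y|\,|Z-\bar Z\mathbf 1|}{\sqrt{0.99\,n}},$$
which gives $0<\lambda<t$ almost surely. Comparison with the centroid gives $\langle x,y\rangle\ge\alpha|y|\bar Z$. Thus (a) holds almost surely on $\mathcal E$.

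*Probability of (b).* Replace $V_I$ by $V_IU$, where $U$ is orthogonal and $U\mathbf 1=\mathbf 1$. This preserves the law of $V_I$, the event $\mathcal E$, the space $A_I$ and the point $x$. It replaces the weights $w$ of $x$ by $U^\top w$. Given $\mathcal E$, the law of $w-\mathbf 1/q$ is therefore rotation invariant in $\mathbf 1^\perp$.

A uniform unit vector in $\mathbf 1^\perp$ has supremum norm at most $5/\sqrt q$ with probability at least $c^q$. To see this, represent it as $(\xi-\bar\xi\mathbf 1)/|\xi-\bar\xi\mathbf 1|$ with $\xi$ standard Gaussian. Require $\lfloor q/2\rfloor$ specified entries of $\xi$ to lie in $[1,2]$ and the others in $[-2,-1]$. The numerator then has supremum norm at most $4$, and squared length at least $2\lfloor q/2\rfloor\ge2q/3$.

By (7), condition (b) has probability at least $c^q$ given $\mathcal E$.

*Probability of (c).* Condition on $V_I$ satisfying (a). Since $\langle x,y\rangle>R^2$,
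$$|b|\le|y|,\qquad\langle x,b\rangle\ge(1-t)\alpha|y|z .$$
So each $i\notin I$ violates (c), independently, with probability at most
$$\mathbb P\Bigl(\mathcal N(0,1)\ge z-\frac1{4z}\Bigr)\le\frac{0.7}{z}e^{-z^2/2}<\frac12 .$$
Since $Q\le2qze^{z^2/2}$, condition (c) has conditional probability at least $e^{-3q}$.

*Summation.* We have $\binom Qq\ge z^qe^{qz^2/2}$. Together with (8), this gives
$$\mathbb P\Bigl(\bigcup_IG_I\Bigr)\ge c^q(tz^2)^{q-1}.$$
A standard Gaussian $y$ lies in the chosen shell with probability at least $\frac12$. By Fubini's theorem, some fixed choice of $v_1,\dots,v_Q$ makes the set of successful $y$ have Gaussian measure at least $c^m(tz^2)^{m+1}$.

*Optimism.* Fix that choice. For $i$ belonging to a regular set, $\xi_i=\langle v_i,g\rangle/\sqrt n$ has variance at most $1.01$. Thus $\mathbb E(\xi_i-2z)_+^2\le3e^{-z^2}$, and the sum of these expectations is at most $6q$. For nonnegative weights summing to one,
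$$\sum_iw_i\xi_i\le2z+|w|\Bigl(\sum_i(\xi_i-2z)_+^2\Bigr)^{1/2}.$$
By (7),
$$\mathbb E\sup_{x\in\mathcal X}\langle x,g\rangle\le\alpha\sqrt n\,(2z+3)\le D.$$
Also $R^2\le D$. Lemma 4 now supplies the required model.

**Step 3: (B).** We may assume $t\le m/(2D)$, since at that endpoint the asserted probability is already at least $c^m$. Put $d=\lceil D\rceil+1$. Then $m<d\le3D$ and $n\ge5d$. Write $y=(y',y'')\in\mathbb R^d\times\mathbb R^{n-d}$, and set
$$\ell=\frac{\sqrt{n-d}}{1-3t/8},\qquad\zeta(a)=\ell-\sqrt{\ell^2-|a|^2}\quad(a\in[-1,1]^d).$$
Note that $\ell^2\ge4d$. For a finite set $\mathcal U$ of unit vectors in $\mathbb R^{n-d}$, let
$$\mathcal X=\{(a,\zeta(a)v):a\in[-1,1]^d,\ v\in\mathcal U\}.$$

Let $\mathcal O$ be the part of $\mathcal X$ lying over relative interiors of $m$-faces of the cube. For each face and each $v$, this is an open piece of an $m$-sphere. Its center is $(a^0,\ell v)$, where $a^0$ is the center of the face. These pieces are disjoint. The contraction that replaces $a$ by $sa$ meets the requirements of Lemma 4.

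Put $f(y'')=\max_{v\in\mathcal U}\langle v,y''\rangle$. The maximizer is almost surely unique. Consider the event that

- (d) $t/4<1-f(y'')/\ell<t/2$;
- (e) exactly $m$ entries of $y'$ have modulus below $t/4$, and all the others have modulus above $t$.

Since $|a|^2+\zeta(a)^2=2\ell\zeta(a)$, finding a nearest point in $\mathcal X$ amounts to minimizing
$$(\ell-f)\,\zeta(a)-\langle a,y'\rangle$$
over the cube. Under (d) this function is strictly convex. Its optimality conditions say that $a_i$ equals $y_i'/\lambda$ truncated to $[-1,1]$, where
$$\lambda=\frac{\ell-f}{\ell-\zeta(a)}\in(t/4,\,t).$$
By (e), $a$ lies in the relative interior of an $m$-face. The nearest point is therefore unique and belongs to $\mathcal O$. Its multiplier is $\lambda$, because $y_i'=\lambda a_i$ in the free coordinates and $f-\ell=\lambda(\zeta(a)-\ell)$.

Condition (e) has probability at least
$$\binom dm(ct)^m(1-t)^d\ge(cDt/m)^m.$$
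As $\mathcal U$ becomes dense, $f(y'')\to|y''|$. Condition (d) then asks that $|y''|$ lie within $\ell t/8$ of $\sqrt{n-d}$. The density of $|y''|$ is at least $c$ within distance $\frac12$ of that point. For a sufficiently fine $\mathcal U$, condition (d) thus has probability at least $c\min\{1,\sqrt n\,t\}$. It is independent of (e).

Finally $\zeta\le d/\ell$. Hence $|x|^2\le2d$ on $\mathcal X$ and $\mathbb E\sup_{x\in\mathcal X}\langle x,g\rangle\le2d$. Lemma 4 completes the proof. ∎

#### Corollary 1

**Proof.** Suppose $K\succeq tF$. Then $\ker K\subseteq\ker J$, and
$$\kappa_p^K\ge t|Jv^*|^2\ge t\kappa_p^F.$$
If $\kappa_p^F>0$, it follows that $L_p^K\le1/(t|Jv^*|)\le L_p^F/t$. Taking $t=1/T$ in Theorems 1 and 2 proves part 2. Letting $t\to0$ in (3) proves part 1.

In Theorem 3, the identity $K=\lambda F$ gives $\kappa_p^K=\lambda\kappa_p^F$ and $L_p^K=L_p^F/\lambda$. This proves part 3. ∎

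#### Proposition 1

**Proof.** Take $\mu=0$ and $\sigma=1$.

(1) Use a circle through $0$ with center $o$ and radius $\rho$, parametrized stereographically. By Lemma 3, $K/F=|y-o|/\rho$. Hence $\mathbb P(K<TF)\le T^2\rho^2/2$, while $\|W\|_2\le3\rho$. Choose $\rho$ small.

(2) Take $h(\eta)=(\eta^2,0)$. If $y_1<0$, the fit is $\eta^*=0$, with $F=0$ and $K=-2y_1>0$. ∎

### Supplementary Lemmas

**Lemma 1 (Degraded directions expand the projection).** *For $y\in E$, the matrix $B(y)$ has at least $m$ eigenvalues greater than $1/t$.*

**Proof.** Choose a fit $\eta^*$ and an $m$-dimensional subspace on which $K-tF$ is negative definite. For small $\varepsilon$,
$$\varphi(y+\varepsilon\delta)\ge\langle h(\eta^*+\varepsilon v),y+\varepsilon\delta\rangle-\tfrac12|h(\eta^*+\varepsilon v)|^2.$$
The two sides agree to first order in $\varepsilon$. Comparing second-order terms gives
$$\delta^\top B\delta\ge2\delta^\top Jv-v^\top Kv.$$
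Since $K\succeq0$, the map $J$ is injective on the chosen subspace. For $v\neq0$ in that subspace, take $\delta=tJv$. Then $(Jv)^\top B(Jv)>|Jv|^2/t$, and the min–max principle finishes the proof. ∎

**Lemma 2 (Disjoint expanding copies).** *Fix $u\ge0$. For $s\in\{0,t,2t,\dots\}\cap[0,1)$, the maps $\Psi_s$ are injective on $E$ and have pairwise disjoint images. For Borel $E'\subseteq E$ and Borel $f\ge0$,*
$$\int_{\Psi_s(E')}f\;\ge\;(1-s)^n\Bigl(1+\frac{s+u}t\Bigr)^m\int_{E'}f\circ\Psi_s .$$

**Proof.** Suppose $\Psi_s(y)=\Psi_{s'}(y')$ with $y,y'\in E$ and $s\le s'$. Put $x=x(y)$, $x'=x(y')$ and
$$\bar y=(1-s)y+sx,\qquad\bar y'=(1-s')y'+s'x'.$$
The closed ball about $\bar y$ through $x$ lies inside the closed ball about $y$ through $x$. Hence $x$ is the unique point of $M$ nearest to $\bar y$. The same holds for $x'$ and $\bar y'$.

By assumption $\bar y-\bar y'=-u(x-x')$. Inequality (4) forces $\bar y=\bar y'$, and hence $x=x'$. Thus
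$$y'-x=\theta(y-x),\qquad\theta=\frac{1-s}{1-s'}.$$
If $s=s'$, then $y=y'$.

If $s<s'$, choose a fit for $y$ at which $K\not\succeq tF$. It is also a fit for $y'$, where the loss Hessian is $F+\theta(K-F)\succeq0$. This implies
$$K\succeq\frac{s'-s}{1-s}F\succeq tF,$$
a contradiction.

At each point of $E$, the derivative of $\Psi_s$ is $(1-s)\mathrm{Id}+(s+u)B$. By Lemma 1, its determinant is at least $(1-s)^n(1+(s+u)/t)^m$. A set of differentiability points splits into countably many measurable sets on which the map is Lipschitz. The area formula therefore applies [7, 3.1.8 and 3.2.5] and gives the inequality. ∎

**Lemma 3 (Multiplier on a sphere).** *Suppose that near a fit, $h$ parametrizes part of a round sphere with center $o$. Let $P$ project onto the direction space of its affine hull, and let $x=h(\eta^*)$. If $P(y-o)=\lambda(x-o)$, then $K=\lambda F$. We call $\lambda$ the multiplier.*

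**Proof.** For $x'$ on the sphere,
$$|y-x'|^2-|y-x|^2=-2\lambda\langle x-o,x'-x\rangle=\lambda|x'-x|^2.$$
Put $x'=h(\eta)$ and differentiate twice at $\eta^*$. ∎

**Lemma 4 (Joining spherical pieces into one model).** *Let $n\ge2m+1$, and let $\mathcal X\subseteq\{|x|\le R\}$ be compact. Let $\mathcal O\subseteq\mathcal X$ be a finite disjoint union of relatively open pieces of round $m$-spheres. Suppose that $\Gamma:[0,1]\times\mathcal O\to\mathcal X$ is smooth on each piece, with*
$$\Gamma(0,x)=0,\qquad\Gamma(1,x)=x,\qquad\Gamma(s,x)\notin\mathcal O\quad(s<1).$$
*Let $G$ be a Borel set with $\gamma(G)>0$. Suppose each $y\in G$ has a unique nearest point in $\mathcal X$, which lies in $\mathcal O$ and has multiplier in $(0,t)$.*

*Then there are a smooth injective immersion $h:\mathbb R^m\to\mathbb R^n$ and a mean $\mu\in h(\mathbb R^m)$ with the following properties for $\sigma=1$. With probability at least $\gamma(G)/2$, the fit is unique and $K=\lambda F$ with $0<\lambda<t$. Moreover,*
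$$\|W\|_{m+1}\le\mathbb E\sup_{x\in\mathcal X}\langle x,g\rangle+CR\sqrt m+1 .$$

**Proof.** From each piece remove one point that is the nearest point with probability zero, and discard the corresponding null subset of $G$. Stereographic charts then give an injective immersion $\psi$ from a bounded open set $U\subset\mathbb R^m$ onto what remains of $\mathcal O$.

By inner regularity, choose compact sets $G'\subseteq G$ and $A_0\subset U$ such that $\gamma(G')\ge\frac34\gamma(G)$ and the nearest point of each $y\in G'$ lies in $\psi(A_0)$. Let $A\subset U$ be a compact neighborhood of $A_0$. Choose a smooth cutoff $\chi:U\to[0,1]$ with compact support that equals one near $A$. Set $h_0=\Gamma(\chi,\psi)$ on $U$, and $h_0=0$ elsewhere. This map is smooth and takes values in $\mathcal X$.

Let $\mathcal B$ be the union of the closed balls with center $y\in G'$ and radius $\operatorname{dist}(y,\mathcal X)$. It is compact, and $\mathcal B\cap\mathcal X\subseteq\psi(A_0)$. The assumption on $\Gamma$ gives $h_0^{-1}(\mathcal B)\subseteq A_0$. Hence the compact set $h_0(\mathbb R^m\setminus\operatorname{int}A)$ has positive distance from $\mathcal B$. Let $\varepsilon>0$ be smaller than this distance.

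We now use the relative form of Whitney's approximation theorem [16]. For $n\ge2m+1$, a smooth map $\mathbb R^m\to\mathbb R^n$ that is an injective immersion near a compact set can be uniformly approximated by injective immersions agreeing with it on that set. Choose such an $h$, with $h=h_0$ on $A$ and $\sup|h-h_0|<\varepsilon$.

Points outside $A$ are mapped outside $\mathcal B$. For $y\in G'$, the fit is therefore unique and lies in $A_0$. Lemma 3 gives $K=\lambda F$ with $0<\lambda<t$.

Take $\mu=h(\eta_0)$ with $\eta_0\notin U$, so that $|\mu|<\varepsilon$. For small $\varepsilon$, the set $G'$ has probability at least $\gamma(G)/2$ under $\mathcal N(\mu,\mathrm{Id})$. Finally,
$$0\le W\le\sup_{x\in\mathcal X}\langle x,g\rangle+2\varepsilon|g|.$$
The supremum is an $R$-Lipschitz function of $g$. Gaussian concentration gives the moment bound, after decreasing $\varepsilon$ if necessary. ∎
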